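# A Two-Thirds Law for the Relaxation Two-Sweep Modulus-Based Jacobi Method for Symmetric Positive Definite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the best worst-case rate of the relaxation two-sweep modulus-based matrix splitting (RTMS) method of Peng, Wang and Li in its Jacobi form. The system matrix is symmetric positive definite with condition number $\kappa\ge4$, the matrices $M$ and $\Omega$ are positive multiples of the identity, and the parameters do not vary during the iteration. For non-negative relaxation parameters $\omega_1,\omega_2$, the best convergence factor valid for all right-hand sides and initial vectors is $1-\Theta(\kappa^{-2/3})$. Explicit parameters attain it in every dimension, and for each $\kappa$ there is one matrix on which no parameters do better. The parameters covered by the original convergence theorems give at best $1-O(\kappa^{-1})$ in this setting. If $\omega_2\ge-\eta$ is allowed, where $0\le\eta\le1$, the best factor becomes $1-\Theta(\max\{\kappa^{-2/3},\eta\kappa^{-1/2}\})$.

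**AMS subject classifications:** 65F10, 65K15, 90C33

**Key words:** Linear complementarity problem, modulus-based method, relaxation, optimal parameters, lower bound.

## 1. Introduction

Given $A\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z\in\mathbf R^n$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^{\mathsf T}(Az+q)=0. \tag{1.1}$$

We consider symmetric positive definite matrices, for which the solution exists and is unique [4]. The modulus method of van Bokhoven [20] and its shifted version by Dong and Jiang [5] replace (1.1) by a fixed-point equation involving $|x|$. Bai [1] combined this equation with a splitting $A=M-N$ and a positive diagonal matrix $\Omega$, and Wu and Li [21] let each step depend on two earlier iterates. Peng, Wang and Li [19] weighted these two iterates by parameters $\omega_1,\omega_2\ge0$. They proved sufficient conditions for the convergence of the resulting RTMS method, observed savings in experiments, and left the optimal choice of parameters open. For later two-sweep methods see [2, 13] and the survey [11]. We know of no result in this literature that gives, for a diagonal $M$ and non-negative relaxation parameters, an iteration count sublinear in the condition number $\kappa$, or that identifies the best possible count.

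Much more is known about two-step methods for smooth strongly convex minimisation. Nesterov's method needs $O(\sqrt\kappa)$ steps per digit, also under constraints [3, 14]. The heavy-ball method can cycle [12], and Goujaud, Taylor and Dieuleveut [7] used cycles to prove that it needs order $\kappa$ steps for every choice of parameters. This was extended to one dimension in [6] and sharpened in [10]. Pasechnyuk-Vilensky and Takáč [16, 17] characterised the worst-case rates of such methods and showed that acceleration requires an extrapolation of asymptotically at least half a step. For objectives with a Lipschitz Hessian and starting points in a fixed ball, a heavy-ball bound $O(\kappa^{3/4})$ is proved in [9]. These results do not settle the question for RTMS. The counterexamples use freely designed objectives, whereas the only nonlinearity in RTMS is the modulus, and Nesterov's method corresponds to a negative $\omega_2$.

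We answer the question, up to constants, for $M=mI$ and $\Omega=\omega I$ with $m,\omega>0$. After diagonal scaling this is the extrapolated Jacobi method RTMEJ of [19], with $\Omega$ proportional to $\operatorname{diag}(A)$. Let $1-\delta_*(\kappa,\eta)$ be the best worst-case convergence factor over all constant parameters with $\omega_1\ge0$ and $\omega_2\ge-\eta$. We prove that

$$\delta_*(\kappa,\eta)\asymp\max\{\kappa^{-2/3},\ \eta\,\kappa^{-1/2}\},\qquad \kappa\ge4,\quad 0\le\eta\le1. \tag{1.2}$$

The method of [19] is the case $\eta=0$. Its number of steps per digit can thus be lowered from order $\kappa$ to order $\kappa^{2/3}$, and no further. The parameters that achieve this have $2-\omega_1\asymp\kappa^{-1/3}$ and $\omega\asymp\kappa^{-2/3}\lambda_{\max}$, far from the values $\omega_1\in[0,1]$, $\Omega=\operatorname{diag}(A)$ tested in [19]. Formula (1.2) also shows that $\omega_2=0$ is an exact threshold, since an arbitrarily small fixed negative value restores the order $\sqrt\kappa$.

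Section 2 collects auxiliary results, and Section 3 describes the method and its characteristic polynomials. The two halves of (1.2) are proved in Section 4. Section 5 treats the discrete Laplacian and triangular splittings, and Section 6 lists what remains open.

## 2. Preliminaries

Throughout, $A$ is symmetric with spectrum in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, and $\kappa=\lambda_{\max}/\lambda_{\min}$. We write $\|\cdot\|$ for the Euclidean norm and set $x^+=\max(x,0)$, $x^-=\min(x,0)$ componentwise, so that $x=x^++x^-$. The letter $C$ denotes positive absolute constants, and $f\asymp g$ means $C^{-1}g\le f\le Cg$.

**Lemma 2.1** (cf. Nesterov [14, Theorem 2.1.5]). *Let $\Phi$ be a differentiable function on a Euclidean space, with gradient $g$. Suppose that $\Phi$ and $\frac12\|\cdot\|^2-\Phi$ are convex and that $\Phi\ge\Phi(0)=0$. Then*

$$\|g(x)-g(y)\|^2\le\langle g(x)-g(y),x-y\rangle\le\|x-y\|^2,\qquad \|g(x)\|^2\le2\Phi(x)\le\|x\|^2 .$$

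**Lemma 2.2.** *Let $\epsilon,a\in\mathbf R$ and $0<\delta<1$. If both zeros of $\chi(\zeta)=(\zeta-1)^2+\epsilon(\zeta-1)+a\zeta$ have modulus at most $1-\delta$, then*

$$\delta\le\epsilon<2,\qquad 0<a<4,\qquad \delta^2\le\delta\epsilon\le2a .$$

*Proof.* The product of the zeros is $1-\epsilon$, so $\delta(2-\delta)\le\epsilon<2$. Also $a=\chi(1)\in(0,4)$. Finally, $\chi(1-\delta)\ge0$ gives $a(1-\delta)\ge\delta(\epsilon-\delta)\ge\delta\epsilon(1-\delta)/(2-\delta)$. □

The next lemma is the weighted off-by-one inequality, a discrete Zames–Falb inequality, written for the orthant.

**Lemma 2.3** (cf. [12, 22]). *Let $x_*,x^{(1)},x^{(2)},\ldots\in\mathbf R^n$. Put $\xi_k=(x^{(k)})^+-x_*^+$ and $y_k=(x^{(k)})^--x_*^-$ for $k\ge1$, and $y_0=0$. If $0<r\le1$ and $0\le b\le r^2$, then for every $K$*

$$\sum_{k=1}^Kr^{-2k}\,\xi_k^{\mathsf T}(y_k-by_{k-1})\ge0 .$$

*Proof.* Set $x^{(0)}=x_*$ and $\psi_k=-(x_*^+)^{\mathsf T}(x^{(k)})^-\ge0$, so that $\psi_0=0$. Then

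$$\xi_k^{\mathsf T}(y_k-by_{k-1})=\psi_k-b\psi_{k-1}-\big((x^{(k)})^+\big)^{\mathsf T}\big(b(x^{(k-1)})^-+(1-b)x_*^-\big)\ge\psi_k-r^2\psi_{k-1},$$

and the weighted sum telescopes. □

## 3. The Relaxation Two-Sweep Jacobi Method

Fix $\gamma>0$ and a positive diagonal matrix $\Omega$. The equation $(\Omega+A)x=(\Omega-A)|x|-\gamma q$ has a unique solution $x_*$, and $z_*=2x_*^+/\gamma$ solves (1.1) [1].

**Method 3.1** (cf. [19], RTMS Iteration Method). *Let $A=M-N$. Starting from $x^{(0)},x^{(1)}\in\mathbf R^n$, determine $x^{(k+1)}$ for $k\ge1$ from*

$$(\Omega+M)x^{(k+1)}=N\big[\omega_1x^{(k)}+(1-\omega_1)x^{(k-1)}\big]+(\Omega-A)\big[(1-\omega_2)|x^{(k)}|+\omega_2|x^{(k-1)}|\big]-\gamma q, \tag{3.1}$$

*and put $z^{(k+1)}=2(x^{(k+1)})^+/\gamma$.*

Except in Example 5.2, we take

$$M=mI,\qquad \Omega=\omega I,\qquad m,\omega>0,$$

so that a step costs one multiplication by $A$.

**Remark 3.1.** Two special cases should be noted.

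- Let $D=\operatorname{diag}(A)$. The substitution $x\mapsto D^{1/2}x$ turns the RTMEJ method with $M=D/\alpha$, $\alpha>0$, and $\Omega=\omega D$ into the present method for $D^{-1/2}AD^{-1/2}$, with $m=1/\alpha$.
- The choice $m=\omega=\lambda_{\max}$, $\omega_1=1+\theta$, $\omega_2=-\theta$ is Nesterov's projected gradient method with momentum $\theta$. It is excluded in [19] by the requirement $\omega_2\ge0$.

Write $e_k=x^{(k)}-x_*$, $d_k=x^{(k)}-x^{(k-1)}$ and $R=\|e_0\|+\|e_1\|$. We say that the method *has rate $\delta\in(0,1)$ on $A$* if for every $q$ there is a constant $C_q$ such that

$$\|e_k\|\le C_q(1-\delta)^kR\qquad\text{for all }k\text{ and all }x^{(0)},x^{(1)}. \tag{3.2}$$

The number $\delta_*(\kappa,\eta)$ is the supremum of those $\delta$ for which some parameters with $\omega_1\ge0$, $\omega_2\ge-\eta$ give rate $\delta$ on every symmetric matrix with spectrum in $[\lambda_{\min},\lambda_{\max}]$.

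We use the normalised quantities

$$t=\omega+m,\quad \hat A=\frac At,\quad u=\frac{\lambda_{\min}}t,\quad \ell=\frac{\lambda_{\max}}t,\quad w=\frac\omega t,\quad \nu=\frac{\omega}{\lambda_{\max}}=\frac w\ell,\quad c=\omega_1-1,$$

and the functions

$$\bar\epsilon(\lambda)=1-c(1-w-\lambda),\qquad \epsilon_\pm(\lambda)=\bar\epsilon(\lambda)\pm\omega_2(w-\lambda).$$

Dividing (3.1) by $t$ gives

$$d_{k+1}-d_k+\bar\epsilon(\hat A)d_k+\omega_2(wI-\hat A)\big(|x^{(k)}|-|x^{(k-1)}|\big)+2\hat A(x^{(k)})^++2w(x^{(k)})^-=-\frac{\gamma q}t. \tag{3.3}$$

For $n=1$ and $\hat A=\lambda$, this recursion is linear on each half-line, with characteristic polynomials

$$\chi_+^\lambda(\zeta)=(\zeta-1)^2+\epsilon_+(\lambda)(\zeta-1)+2\lambda\zeta,\qquad \chi_-^\lambda(\zeta)=(\zeta-1)^2+\epsilon_-(\lambda)(\zeta-1)+2w\zeta .$$

For $0\le\tau\le1$ let $v_\tau=(\sqrt\tau,\sqrt{1-\tau})^{\mathsf T}$ and

$$A_\tau=\lambda_{\max}I-(\lambda_{\max}-\lambda_{\min})v_\tau v_\tau^{\mathsf T},\qquad \Pi_\tau=\tau\chi_+^u\chi_-^\ell+(1-\tau)\chi_-^u\chi_+^\ell .$$

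**Lemma 3.1.** *Suppose that the method has rate $\delta$ on $A$.*

1. *It has rate $\delta$ on every direct summand of $A$, and on the $1\times1$ matrix $(\lambda_0)$ whenever $\lambda_0$ is an eigenvalue of $A$ with a non-negative eigenvector.*
2. *If $A=(t\lambda)$, the zeros of $\chi_\pm^\lambda$ have modulus at most $1-\delta$.*
3. *If $A=A_\tau$, the zeros of $\Pi_\tau$ have modulus at most $1-\delta$.*

*Proof.* For the first assertion, take $q,x^{(0)},x^{(1)}$ supported on the summand, or proportional to the eigenvector $v\ge0$, and use $|sv|=|s|v$.

For the others, choose $q$ so that $x_*$ is a prescribed vector with entries $\pm1$. Let $P_\pm$ be the coordinate projections onto its positive and negative entries. For any $K$, sufficiently small initial errors preserve the signs for $K$ steps. During these steps the errors obey a linear recursion with characteristic matrix

$$\chi_+^{\hat A}(\zeta)P_++\chi_-^{\hat A}(\zeta)P_- . \tag{3.4}$$

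By homogeneity, every solution of this linear recursion satisfies (3.2) for all $k$. Hence (3.4) is nonsingular for $|\zeta|>1-\delta$, which proves the second assertion.

For $A=A_\tau$ take $x_*=(1,-1)^{\mathsf T}$. In an orthonormal eigenbasis of $A_\tau$, the columns of (3.4) are $(\sqrt\tau\,\chi_+^u,-\sqrt{1-\tau}\,\chi_+^\ell)^{\mathsf T}$ and $(\sqrt{1-\tau}\,\chi_-^u,\sqrt\tau\,\chi_-^\ell)^{\mathsf T}$. Their determinant is $\Pi_\tau$. □

## 4. Convergence Analysis

### 4.1. Attainable rates

We begin with the parameter range of [19].

**Theorem 4.1.** *Let $\omega>0$ and $t\ge\max\{4\lambda_{\max},256\,\omega\}$, and take*

$$m=t-\omega,\qquad \omega_1=1+\frac{t-4\sqrt{t\omega}}{t-\omega},\qquad \omega_2=0 .$$

*Then for every symmetric $A$ with spectrum in $[\lambda_{\min},\lambda_{\max}]$, every $q$ and all initial vectors,*

$$\|e_k\|\le\delta^{-4}(1-\delta)^kR,\qquad\text{where}\quad \delta=\min\Big\{\frac{\omega}{\lambda_{\max}+5\sqrt{t\omega}},\ \frac{\lambda_{\min}}{5\sqrt{t\omega}}\Big\}.$$

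*Proof.* Put $\epsilon=4\sqrt w$, $r=1-\delta$ and $b=1-\epsilon/2$. We have $\epsilon\le\frac14$, $\ell\le\frac14$ and $\delta\le\sqrt w/5=\epsilon/20$. Thus $\frac78\le b\le r^2$ and $r-b\ge9\delta$. With $\xi_k$ as in Lemma 2.3, equation (3.3) gives

$$d_{k+1}-d_k+\bar\epsilon(\hat A)d_k+2we_k=-2(\hat A-wI)\xi_k,\qquad k\ge1. \tag{4.1}$$

*Step 1: the zeros of $\chi_-^\lambda$.* Fix $\lambda\in[u,\ell]$ and let $E=\bar\epsilon(\lambda)=\epsilon+c\lambda$. Since $1-\epsilon\le c\le1$, we have $\lambda+\frac34\epsilon\le E\le\lambda+\epsilon$. In particular,

$$\delta(E+2w)\le\delta(\ell+5\sqrt w)\le w .$$

The polynomial $\chi_-^\lambda(1-s)=s^2-(E+2w)s+2w$ is therefore positive at $s=2\delta$. It is negative at $s=\epsilon/2$. So the zeros $p_1,p_2$ of $\chi_-^\lambda$ are real, and since $1-p_2<E+2w<\frac35$,

$$\tfrac25<p_2<b<p_1<1-2\delta\le r^2 .$$

Moreover, $(p_1-p_2)^2=(E+2w)^2-8w\ge\lambda^2+w$. Consequently $p_1-p_2\ge5\delta$, and the number $\theta=(\lambda-w)/(p_1-p_2)$ satisfies

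$$-1\le\theta\le1-\frac{w}{p_1-p_2}\le1-\frac w{E+2w}\le1-\delta .$$

*Step 2: a positivity estimate.* Define

$$G^\lambda(\zeta)=\Big(1-\frac b\zeta\Big)\frac{\chi_+^\lambda(\zeta)}{\chi_-^\lambda(\zeta)}=1-\frac b\zeta+2\theta\Big(\frac{p_1-b}{\zeta-p_1}+\frac{b-p_2}{\zeta-p_2}\Big).$$

We claim that

$$\operatorname{Re}G^\lambda(\zeta)\ge\delta^2\qquad\text{for }|\zeta|=r. \tag{4.2}$$

Write $\zeta=re^{i\phi}$ and $s=1-\cos\phi$. For $0<p<r$,

$$\frac1{r-p}\ \ge\ \operatorname{Re}\frac1{\zeta-p}=\frac{r-p-rs}{(r-p)^2+2rps}\ \ge\ \max\Big\{-\frac1{r+p},\ -\frac{rs}{8p(r-p)}\Big\}. \tag{4.3}$$

Indeed, $1/(\zeta-p)$ runs over the circle with diameter $[-1/(r+p),1/(r-p)]$. For the last bound we may assume that the numerator is negative. We then drop $(r-p)^2$ from the denominator and use $4(r-p)(rs-r+p)\le r^2s^2$.

**Case (A):** $\lambda\le w$. Here $\theta\le0$, so $\operatorname{Re}G^\lambda(\zeta)\ge G^\lambda(r)$. Since $\delta(E+2\lambda)\le5\delta\sqrt w\le\lambda$, we have $\chi_+^\lambda(r)\ge\lambda$. Also $0<\chi_-^\lambda(r)\le2w$. Hence $G^\lambda(r)\ge9\delta\lambda/(2w)\ge\delta^2$.

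**Case (B):** $\lambda>w$. Apply the first lower bound in (4.3) to $p_1$ and the second to $p_2$. As $2(p_1-b)/(r+p_1)\le(r-b)/r$, this gives

$$\operatorname{Re}G^\lambda(\zeta)\ge(1-\theta)\frac{r-b}r+\Big(\frac br-\frac1{4p_2}\Big)s\ge9\delta^2 .$$

*Step 3: the error bound.* Let $f_k$ solve the homogeneous version of (4.1) with $f_0=e_0$ and $f_1=e_1$. Let $T_j$ be the function $2\theta(p_1^j-p_2^j)$ of $\lambda$, evaluated at $\hat A$. By Step 1, for $k,j\ge1$,

$$e_k=f_k-\sum_{i=1}^{k-1}T_{k-i}\xi_i,\qquad \|f_k\|\le\frac{r^{2k}R}{5\delta},\qquad \|T_j\|\le2r^{2j}. \tag{4.4}$$

Expand $G^\lambda(\zeta)=\sum_{j\ge0}G_j(\lambda)\zeta^{-j}$ for $|\zeta|>p_1$. We have $y_k=e_k-\xi_k$ for $k\ge1$, and $1+\sum_{j\ge1}T_j\zeta^{-j}=\chi_+/\chi_-$. With the convention $y_0=0$ it follows that

$$y_k-by_{k-1}=\tilde f_k-\sum_{i=1}^kG_{k-i}(\hat A)\xi_i,$$

where $\tilde f_1=f_1$ and $\tilde f_k=f_k-bf_{k-1}$ for $k\ge2$.

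Fix $K$ and write $\|\xi\|_r^2=\sum_{k=1}^Kr^{-2k}\|\xi_k\|^2$. Apply Parseval's identity, in an eigenbasis of $A$, to the finite sequence $(r^{-k}\xi_k)_{k=1}^K$. Together with (4.2) and Lemma 2.3 it yields

$$\delta^2\|\xi\|_r^2\le\sum_{k=1}^Kr^{-2k}\xi_k^{\mathsf T}\sum_{i=1}^kG_{k-i}(\hat A)\xi_i\le\sum_{k=1}^Kr^{-2k}\xi_k^{\mathsf T}\tilde f_k\le2\|\xi\|_r\|f\|_r .$$

Since $\sum_{k\ge1}r^{2k}\le1/\delta$, we obtain $\|\xi\|_r\le\frac25\delta^{-7/2}R$ for every $K$. By (4.4) and the Cauchy–Schwarz inequality,

$$r^{-k}\|e_k\|\le\frac R{5\delta}+2\delta^{-1/2}\cdot\frac25\delta^{-7/2}R\le\delta^{-4}R .\qquad\square$$

Taking $t=256\lambda_{\max}$, we get the following result.

**Corollary 4.1.** *Let $0<\nu\le1$. The parameters*

$$\omega=\nu\lambda_{\max},\qquad m=(256-\nu)\lambda_{\max},\qquad \omega_1=1+\frac{256-64\sqrt\nu}{256-\nu},\qquad\omega_2=0$$

*give rate $\frac1{81}\min\{\nu,1/(\kappa\sqrt\nu)\}$, and $\sqrt\nu/5\le2-\omega_1\le\sqrt\nu/4$. For $\nu=\kappa^{-2/3}$ the rate is $\kappa^{-2/3}/81$, and $\|e_k\|\le\varepsilon R$ after $O(\kappa^{2/3}\log(2\kappa/\varepsilon))$ steps, $0<\varepsilon<1$.*

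We turn to negative $\omega_2$. For $\omega>\lambda_{\max}$ the iteration is a momentum method for a piecewise quadratic function, which is the forward–backward envelope of [18] in other variables. We use the classical modified energy of the Störmer–Verlet scheme; see [9] for such energies in the heavy-ball setting. On general smooth convex functions an extrapolation $\eta<\frac12$ does not accelerate [17]. It does so here because the energy defect comes only from components that change sign, and inequality (4.7) below controls these.

**Theorem 4.2.** *Let $0<\eta\le\frac12$, $w=\eta^2/32$ and $\epsilon=\eta/(24\sqrt\kappa)$, and take*

$$\omega=2\lambda_{\max},\qquad m=\frac\omega w-\omega,\qquad\omega_1=1+\frac{1-\epsilon-\eta w}{1-w},\qquad\omega_2=-\eta .$$

*Then for every symmetric $A$ with spectrum in $[\lambda_{\min},\lambda_{\max}]$, every $q$ and all initial vectors,*

$$\|e_k\|\le\delta^{-1}(1-\delta)^kR,\qquad\text{where}\quad\delta=\frac{\eta}{144\sqrt\kappa}.$$

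*Proof.* Put $a=2w=\eta^2/16$ and $W=(I-\hat A/w)^{-1}$. The spectrum of $W$ lies in $[1,2]$, and $W-I=W\hat A/w$. We use the inner product $\langle x,y\rangle=x^{\mathsf T}Wy$, with norm $\|\cdot\|_W$; the matrix $\hat A$ is self-adjoint for it. The function

$$\Phi(e)=\tfrac12e^{\mathsf T}(W-I)e+\tfrac12\|(x_*+e)^-\|^2-\tfrac12\|x_*^-\|^2-(x_*^-)^{\mathsf T}e$$

satisfies the hypotheses of Lemma 2.1 in this inner product, and

$$\Phi(e)\ge\frac{\langle\hat Ae,e\rangle}a\ge\frac{\|e\|_W^2}{4\kappa}. \tag{4.5}$$

Its gradient $g_k$ at $e_k$, in the same inner product, is given by $ag_k=(wI+\hat A)e_k-(wI-\hat A)(|x^{(k)}|-|x_*|)$. Thus (3.3) becomes

$$\Delta:=d_{k+1}-d_k=-ag_k-F,\qquad F:=Ed_k+\eta a(g_k-g_{k-1}),$$

where $E=\epsilon I+(c-\eta)\hat A$ and $0<c-\eta<1$.

Write $\Phi_k=\Phi(e_k)$, $\Gamma=\langle g_k-g_{k-1},d_k\rangle$ and $P=\langle F,d_k\rangle=\langle Ed_k,d_k\rangle+\eta a\Gamma$. By Lemma 2.1 and the Cauchy–Schwarz inequality,

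$$\|F\|_W^2\le(\|E\|+\eta a)P\le\tfrac14\eta P .$$

We estimate the increments of four quantities.

(i) Let $H_k=\frac12\|d_k\|_W^2+a\Phi_k-\frac a2\langle g_k,d_k\rangle$. Then

$$H_{k+1}-H_k=-P-\tfrac12\langle F,\Delta\rangle+a\varrho,\qquad\varrho:=\Phi_{k+1}-\Phi_k-\tfrac12\langle g_k+g_{k+1},d_{k+1}\rangle. \tag{4.6}$$

(ii) The trapezoidal error $\varrho$ vanishes for quadratic functions. A component with $x_i^{(k)}<0\le x_i^{(k+1)}$ contributes $\frac12|x_i^{(k)}x_i^{(k+1)}|\le\frac18(d_{k+1})_i^2$ to it, and every other component contributes at most zero. Let $J_k$ be the sum of $(d_k)_i^2$ over those $i$ with $x_i^{(k-1)}<x_i^{(k)}<0$. Then $J_k\le\big((x^{(k)})^--(x^{(k-1)})^-\big)^{\mathsf T}d_k\le\Gamma$, and therefore

$$8\varrho+J_{k+1}\le\sum_{i:\,x_i^{(k)}<0}\big((d_{k+1})_i^+\big)^2\le(1+\eta)J_k+\Big(1+\frac1\eta\Big)\|\Delta\|^2\le J_k+\eta\Gamma+\frac2\eta\|\Delta\|_W^2. \tag{4.7}$$

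(iii) Since $ag_k=-\Delta-F$,

$$a\langle g_k,d_{k+1}\rangle-a\langle g_{k-1},d_k\rangle=a\Gamma-\|\Delta\|_W^2-\langle F,\Delta\rangle. \tag{4.8}$$

(iv) Let $\Psi_k=\langle g_k,e_k\rangle-\Phi_k$. Convexity gives $\Psi_k\ge0$ and $\langle e_k,g_k-g_{k-1}\rangle\ge\Psi_k-\Psi_{k-1}$. Hence

$$\langle e_k,\Delta\rangle\le-a(\Phi_k+\Psi_k)-\langle Ee_k,d_k\rangle-\eta a(\Psi_k-\Psi_{k-1}).$$

It follows that $Q_k=\langle e_{k-1},d_k\rangle+\frac12\langle Ee_{k-1},e_{k-1}\rangle+(1+\eta)a\Psi_{k-1}$ satisfies

$$Q_{k+1}-Q_k\le\|d_k\|_W^2-a\Phi_k-a\Psi_{k-1}. \tag{4.9}$$

Now set

$$V_k=H_k+\frac a8J_k+\frac{\eta a}2\langle g_{k-1},d_k\rangle+\frac\epsilon2Q_k,\qquad S_k=\|d_k\|_W^2+2a\Phi_k .$$

Combining (4.6)–(4.9) with $|\langle F,\Delta\rangle|\le\frac\eta4\|\Delta\|_W^2+\frac14P$, we find

$$V_{k+1}-V_k\le-\tfrac34P+\tfrac58\eta a\Gamma+\tfrac\epsilon2\big(\|d_k\|_W^2-a\Phi_k-a\Psi_{k-1}\big)\le-\tfrac\epsilon4(S_k+2a\Psi_{k-1}). \tag{4.10}$$

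It remains to compare $V_k$ with $S_k$. The difference $V_k-\frac12S_k-\frac\epsilon2(1+\eta)a\Psi_{k-1}$ equals

$$-\frac{(1-\eta)a}2\langle g_k,d_k\rangle+\Big(\frac a8J_k-\frac{\eta a}2\Gamma\Big)+\frac\epsilon2\langle e_{k-1},d_k\rangle+\frac\epsilon4\langle Ee_{k-1},e_{k-1}\rangle .$$

We have $a\le\frac1{64}$ and $\epsilon\le\frac1{48}$. By (4.5),

$$\epsilon^2\|e_k\|_W^2\le S_k/18,\qquad \epsilon\|e_{k-1}\|_W\le0.26\sqrt{S_k},\qquad\langle\hat Ae_{k-1},e_{k-1}\rangle\le S_k .$$

Together with Lemma 2.1, these bound the moduli of the four terms by $S_k/32$, $S_k/256$, $0.13S_k$ and $0.03S_k$. Hence

$$\tfrac14S_k\le V_k\le\tfrac34(S_k+2a\Psi_{k-1}).$$

By (4.10), $V_{k+1}\le(1-\epsilon/3)V_k\le(1-\delta)^2V_k$. Finally, $V_1\le2R^2$ and $\epsilon^2\|e_k\|^2\le\frac29V_k$, and the estimate follows because $\epsilon=6\delta$. □

### 4.2. Lower bounds for the convergence factor

There are two obstructions. For small $\omega$, a positive and a negative component interact and produce a linear instability. For large $\omega$, a scalar problem has a periodic orbit.

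**Lemma 4.1.** *Let $\kappa\ge4$, $0<w\le1$, $\omega_1\ge0$ and $\omega_2\ge-\eta$, where $0\le\eta\le\frac1{200}$. Suppose that the zeros of $\chi_\pm^u$ and $\chi_\pm^\ell$ have modulus at most $1-\delta$, where $0<\delta<1$.*

(I) *If $\omega_1<2$, then $\delta\,(\min\{2-\omega_1,\frac12\}-\eta)\le8/\kappa$.*

(II) *If $\nu\le\frac23$ and no $\Pi_\tau$ with $0<\tau<1$ vanishes on the unit circle, then*

$$\delta\le480\max\Big\{\frac1\kappa,\ \min\Big\{\nu,\frac1{\kappa\sqrt\nu}\Big\}\Big\}\le480\,\kappa^{-2/3}.$$

*Proof.* By Lemma 2.2, $\ell<2$, so $u<2/\kappa\le\frac12$. For $\lambda\in\{u,\ell\}$ the same lemma gives

$$0<\epsilon_\pm(\lambda)<2,\qquad\delta\epsilon_+(\lambda)\le4\lambda,\qquad\delta\epsilon_-(\lambda)\le4w. \tag{4.11}$$

(I) Since $-\frac12<1-w-u<1$, we have $\bar\epsilon(u)\ge\min\{2-\omega_1,\frac12\}$. If $w\ge u$, then $\epsilon_+(u)\ge\bar\epsilon(u)-\eta$. If $w<u$, averaging the last two inequalities of (4.11) gives $\delta\bar\epsilon(u)\le4u$. In both cases $\delta(\bar\epsilon(u)-\eta)\le4u<8/\kappa$.

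(II) By (I) we may assume $\omega_1>\frac32$. As $\bar\epsilon(u)>0$,

$$\epsilon_-(\ell)=\bar\epsilon(u)+c(\ell-u)+\omega_2(\ell-w)\ge\ell/4,$$

so $\delta\le16\nu$. If $w<8u$, this gives $\delta\le128/\kappa$. Let $w\ge8u$ and put $\epsilon_0=\epsilon_+(u)$. By (4.11) it suffices to prove $\epsilon_0\ge\sqrt{w\ell}/120$. Suppose the contrary; in particular, $\epsilon_0<\frac12$.

For $\zeta=e^{i\phi}$, $0\le\phi<\pi$, and $Y=1-e^{-i\phi}$, a polynomial of the form in Lemma 2.2 satisfies

$$\chi(\zeta)/\zeta=a-|Y|^2+\epsilon Y .$$

For each of our four polynomials, this number is positive at $\phi=0$ and lies in the open upper half-plane for $\phi>0$. Its argument $\vartheta_\pm^\lambda(\phi)\in[0,\pi)$ is therefore continuous and vanishes at $0$. Put

$$\Theta=\vartheta_+^u-\vartheta_-^u+\vartheta_-^\ell-\vartheta_+^\ell .$$

If $\Theta(\phi)=\pi$, the two products in $\Pi_\tau(e^{i\phi})$ point in opposite directions, and $\Pi_\tau(e^{i\phi})=0$ for some $\tau\in(0,1)$. Hence $\Theta<\pi$ on $[0,\pi)$.

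Choose $\phi$ with $|Y|^2=w$, so that $Y=w/2+i\sqrt{w-w^2/4}$. The real part of $2u-w+\epsilon_0Y$ is at most $-w/2$, and $\epsilon_-(u)\le\epsilon_0+2\eta w$. Thus

$$\vartheta_+^u\ge\pi-\frac{2\epsilon_0}{\sqrt w},\qquad\vartheta_-^u\le\frac{\epsilon_0}{\sqrt w}+2\eta\sqrt w .$$

Let $X=\epsilon_-(\ell)Y$, so that $\ell\sqrt w/4\le|X|\le2\sqrt w$ and $\vartheta_-^\ell=\arg(w+X)$. For $\epsilon\ge0$, the derivative of $\arg(2\ell-w+\epsilon Y)$ with respect to $\epsilon$ lies between $0$ and $\sqrt w/(2\ell-w)$. Since $\epsilon_+(\ell)\le\epsilon_-(\ell)+\eta(2\ell-w)$, we get

$$\vartheta_+^\ell\le\arg(2\ell-w+X)+\eta\sqrt w .$$

The angle $\arg(w+X)-\arg(2\ell-w+X)$ is positive and is at least its sine, which equals

$$\frac{2(\ell-w)\operatorname{Im}X}{|w+X|\,|2\ell-w+X|}\ge\frac{\ell|X|/\sqrt3}{(w+|X|)(2\ell+|X|)}\ge\frac{\ell/\sqrt3}{10\sqrt w+3\ell}\ge\frac{\sqrt\ell}{25}.$$

Altogether,

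$$\Theta\ge\pi+\frac{\sqrt\ell}{25}-\frac{3\epsilon_0}{\sqrt w}-3\eta\sqrt w\ge\pi+\Big(\frac1{25}-\frac1{40}-\frac3{200}\Big)\sqrt\ell=\pi,$$

a contradiction. □

Angles between characteristic polynomials also govern the heavy-ball criterion of [16]. The next step follows the strategy of [7, 12], which excludes fast parameters by a cycle. Here the nonlinearity is prescribed and has a single kink, so it cannot be fitted to a chosen orbit. We construct an orbit of the undamped recursion and show that it survives damping.

**Lemma 4.2.** *There is an absolute constant $c_0>0$ with the following property. Let $0<a\le2$, $|a_+|\le c_0a^2$ and $|\epsilon_\pm|\le c_0a^{3/2}$, and put $\varphi(x)=\epsilon_+x^++\epsilon_-x^-$. Then the scalar recursion*

$$x_{k+1}-2x_k+x_{k-1}+ax_k^-+\big[a_+x_k^++\varphi(x_k)-\varphi(x_{k-1})\big]=-1 \tag{4.12}$$

*has a periodic solution that takes both signs.*

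*Proof.* *Step 1: the period.* Write $a=4s^2$ with $s=\sin\vartheta$ and $0<\vartheta\le\pi/4$. Let $n_-$ be the largest integer for which $\psi:=n_-\vartheta-\pi/2\le\frac1{10}$. Then $n_-\ge2$, $\psi+\vartheta>\frac1{10}$ and $|\psi|<\pi/4$. The number

$$B=\cos\vartheta\tan\psi+\frac9{10}s=\frac{\sin(\psi+\vartheta)}{\cos\psi}-\frac s{10}$$

is less than $\frac34$ by the first expression and greater than $\frac1{40}$ by the second. Put

$$n_+=\Big\lceil\frac1{sB}\Big\rceil,\qquad p=n_-+n_+\le\frac{43}s,\qquad\sigma=\frac{\tan\psi}{\tan\vartheta}-\frac1{n_+s^2}.$$

The inequalities $1/(sB)\le n_+<1/(sB)+1$ give

$$\sigma\ge-\frac9{10},\qquad s(1+n_+\sigma)\le s-\frac9{10B}+\tan\frac1{10}<-\frac13. \tag{4.13}$$

In particular, $\sigma<0$.

*Step 2: an orbit without the bracketed terms.* Define

$$\bar x_k=-\frac1a-\frac{n_+\cos\big((2k-n_--1)\vartheta\big)}{4s\cos\psi}\quad(0\le k\le n_-+1),$$

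$$\bar x_k=\bar x_{n_-}+\frac{(k-n_-)(p+1-k)}2\quad(n_-\le k\le p+1).$$

Direct substitution gives

$$\bar x_1=\bar x_{n_-}=\bar x_{p+1}=\frac{n_+(\sigma-1)}4,\qquad\bar x_0=\bar x_{n_-+1}=\bar x_p=\frac{n_+(\sigma+1)}4 .$$

Thus the two formulas agree and define a $p$-periodic sequence. Since $(n_--1)\vartheta<\pi$, we have $\bar x_k\le\bar x_1<-n_+/4$ for $1\le k\le n_-$. By concavity, $\bar x_k\ge\bar x_p\ge n_+/40$ for $n_-<k\le p$. Also $|\bar x_k-\bar x_{k-1}|\le n_+$, and hence $|\bar x_k|\le pn_+$.

On $p$-periodic sequences let $(\mathcal Lv)_k=v_{k+1}-2v_k+v_{k-1}+a_kv_k$, where $a_k=a$ for $1\le k\le n_-$ and $a_k=0$ for $n_-<k\le p$. The formulas above show that $(\mathcal L\bar x)_k=-1$ for all $k$.

*Step 3: $\|\mathcal L^{-1}\|_\infty\le Cs^{-3}$.* In the variables $Y_k=\frac12\big(v_k+v_{k-1},\,(v_k-v_{k-1})\cot\vartheta\big)^{\mathsf T}$, the equation $\mathcal Lv=f$ reads

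$$Y_{k+1}=T_kY_k+\tfrac12f_k(1,\cot\vartheta)^{\mathsf T},$$

where

$$T_k=\begin{pmatrix}\cos2\vartheta&\sin2\vartheta\\-\sin2\vartheta&\cos2\vartheta\end{pmatrix}\quad(1\le k\le n_-),\qquad T_k=\begin{pmatrix}1&2\tan\vartheta\\0&1\end{pmatrix}\quad(n_-<k\le p).$$

Since $n_+\tan\vartheta\le C$, all products $T_j\cdots T_i$ with $1\le i\le j\le p$ have norm at most $C$. The matrix $T=T_p\cdots T_1$ has determinant one, and by (4.13)

$$\det(I-T)=2-\operatorname{tr}T=4\cos^2\psi\,(1-n_+\tan\vartheta\tan\psi)=-4\cos^2\psi\,\tan^2\vartheta\,(1+n_+\sigma)\ge\tfrac23s .$$

Hence $\|(I-T)^{-1}\|\le C/s$. The forcing accumulated over one period has norm at most $Cp\|f\|_\infty/s$. The condition $Y_{p+1}=Y_1$ therefore has a unique solution, and $|v_k|\le2\|Y_k\|\le Cs^{-3}\|f\|_\infty$.

*Step 4: perturbation.* On sequences with the sign pattern of $\bar x$, the bracket in (4.12) coincides with a linear operator $\mathcal P$, and $\|\mathcal P\|_\infty\le Cc_0s^3$. Since $\varphi$ has Lipschitz constant $\max|\epsilon_\pm|$,

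$$\|\mathcal P\bar x\|_\infty\le|a_+|pn_++\max|\epsilon_\pm|\,n_+\le Cc_0s^3n_+ .$$

If $c_0$ is small enough, $\mathcal L+\mathcal P$ is invertible by Step 3, and $v=-(\mathcal L+\mathcal P)^{-1}\mathcal P\bar x$ satisfies $\|v\|_\infty\le Cc_0n_+<n_+/40$. Then $\bar x+v$ has the sign pattern of $\bar x$ and solves (4.12). □

**Theorem 4.3.** *Suppose that $A$ has an eigenvalue $\lambda_0\le\omega$ with a non-negative eigenvector, and let $\omega_2\ge-\eta$ with $\eta\ge0$. If the method has rate $\delta$ on $A$, then*

$$\delta\le C\max\big\{(\lambda_0/\omega)^{3/4},\ \eta\,(\lambda_0/\omega)^{1/2}\big\}.$$

*Proof.* By Lemma 3.1 the method has rate $\delta$ on $(\lambda_0)$. Put $\mu=\lambda_0/\omega\le1$. For $q=t/\gamma$, equation (3.3) is (4.12) with $a=2w<2$, $a_+=\mu a$ and $\epsilon_\pm=\epsilon_\pm(\lambda_0/t)$. Lemmas 2.2 and 3.1 give

$$\delta\le\sqrt{2\mu a},\qquad0<\epsilon_+\le2\mu a/\delta,\qquad0<\epsilon_-\le\epsilon_++\eta a .$$

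A convergent method has no non-constant periodic orbit, so the hypotheses of Lemma 4.2 fail. Therefore $\mu>c_0a$, or $\eta>\frac12c_0\sqrt a$, or $\epsilon_+>\frac12c_0a^{3/2}$. In each case $\sqrt a\le C\max\{\sqrt\mu,\eta,\mu/\delta\}$. Hence $\delta\le C\max\{\mu,\eta\sqrt\mu,\mu^{3/2}/\delta\}$, which implies the assertion. □

We now combine the two obstructions in one matrix. The resulting bound holds even when the parameters are tuned with full knowledge of that matrix.

**Theorem 4.4.** *Let $\kappa\ge4$. There is a symmetric matrix $A$, with constant diagonal and extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$, with the following property. If $0\le\eta\le1$ and the method with $m,\omega>0$, $\omega_1\ge0$, $\omega_2\ge-\eta$ has rate $\delta$ on $A$, then*

$$\delta\le C\max\{\kappa^{-2/3},\ \eta\,\kappa^{-1/2}\}.$$

*Proof.* Put $\delta_0=500\kappa^{-2/3}$; we may assume $\delta_0<1$. Let $\mathcal K$ be the set of all $(\ell,w,\omega_1,\omega_2)$ with

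$$0<w\le\min\{1,\tfrac23\ell\},\qquad\omega_1\ge0,\qquad\omega_2\ge-\tfrac1{200},$$

for which the zeros of $\chi_\pm^u$ and $\chi_\pm^\ell$, where $u=\ell/\kappa$, have modulus at most $1-\delta_0$. On $\mathcal K$, Lemma 2.2 gives $u,w\ge\delta_0^2/4$ and $\ell<2$. It also bounds

$$\bar\epsilon(\ell)-\bar\epsilon(u)=(\omega_1-1)(\ell-u)\quad\text{and}\quad\epsilon_-(\ell)-\epsilon_+(\ell)=2\omega_2(\ell-w),$$

and hence $\omega_1$ and $\omega_2$. Zeros of monic polynomials depend continuously on the coefficients, so $\mathcal K$ is compact.

By Lemma 4.1(II), at each point of $\mathcal K$ some $\Pi_\tau$ has a zero on the unit circle. In a neighbourhood of that point, the same $\Pi_\tau$ has a zero of modulus greater than $1-\delta_0$. Finitely many such neighbourhoods cover $\mathcal K$. Let $\tau_1,\ldots,\tau_J$ be the corresponding values, and put

$$A'=\operatorname{diag}(\lambda_{\min},\lambda_{\max},A_{\tau_1},\ldots,A_{\tau_J}).$$

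Suppose that the method has rate $\delta$ on $A'$. By Lemmas 2.2 and 3.1, $\delta^2\le4u<8/\kappa$, which settles the case $\eta>\frac1{200}$. If $\nu>\frac23$, Theorem 4.3 applies with $\lambda_0/\omega=\lambda_{\min}/\omega<3/(2\kappa)$. In the remaining case $\delta<\delta_0$. Otherwise the parameters would lie in $\mathcal K$, and one of the blocks $A_{\tau_j}$ would contradict Lemma 3.1.

To obtain a constant diagonal, let $\bar\lambda=(\lambda_{\min}+\lambda_{\max})/2$ and

$$A=\begin{pmatrix}\bar\lambda I&A'-\bar\lambda I\\A'-\bar\lambda I&\bar\lambda I\end{pmatrix}. \tag{4.14}$$

Its spectrum is the union of those of $A'$ and $2\bar\lambda I-A'$. If $q$ and the initial vectors consist of two equal halves, the iteration for $A$ consists of two copies of the iteration for $A'$. Thus rate $\delta$ on $A$ implies rate $\delta$ on $A'$. □

Corollary 4.1, Theorem 4.2 with $\min\{\eta,\frac12\}$ in place of $\eta$, and Theorem 4.4 together prove (1.2).

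**Corollary 4.2.** *For $\kappa\ge4$ and $0\le\eta\le1$, we have $\delta_*(\kappa,\eta)\asymp\max\{\kappa^{-2/3},\eta\kappa^{-1/2}\}$.*

**Remark 4.1.** For $\omega_2\ge0$ and $\kappa\ge4$, Lemma 4.1 also shows where the good parameters lie.

- A worst-case rate $\delta>16/\kappa$ requires $\omega_1\ge2-8/(\kappa\delta)$. By Corollary 4.1, this relation between $\delta$ and $2-\omega_1$ is sharp up to constants.
- For the matrix (4.14) and scalar $M$ and $\Omega$, the hypotheses of each of Theorems 4.1–4.5 in [19] imply $\omega_1\|I-A/m'\|<1$ for some $m'>0$. Hence $\omega_1<(\kappa+1)/(\kappa-1)\le\frac53$, and the rate is at most $24/\kappa$.
- For prescribed $\nu\in[1/\kappa,\frac23]$, the best worst-case rate is of order $\min\{\nu,1/(\kappa\sqrt\nu)\}$. The choice $\Omega=\operatorname{diag}(A)$ has $\frac12<\nu\le\frac58$ on the matrices obtained by applying (4.14) to the $A_\tau$. Its worst-case rate is therefore $O(1/\kappa)$ for all $m>0$ and $\omega_1,\omega_2\ge0$.

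**Remark 4.2.** Corollary 4.2 remains true if $\|z^{(k)}-z_*\|$ replaces $\|e_k\|$ in (3.2). The convergence estimates carry over because $\gamma\|z^{(k)}-z_*\|\le2\|e_k\|$. For the lower bounds, the modes of $\chi_+^\lambda$ and the periodic orbit are visible in $z^{(k)}$, which already settles $\eta>\frac1{200}$.

Suppose that $\omega_1+\omega_2\ne1$ and $0<\tau<1$. The $(1,2)$ entry of (3.4) for $A_\tau$ is $(\omega_1+\omega_2-1)(\zeta-1)\hat a_{12}$. It does not vanish at a zero of $\Pi_\tau$, because $\Pi_\tau(1)>0$. Each null vector therefore has a non-zero first component, and its mode is visible in $z^{(k)}$. Letting $\tau\to0$ and $\tau\to1$ recovers the bounds for $\chi_-^u$ and $\chi_-^\ell$. If instead $\omega_1+\omega_2=1$, then $\epsilon_+(u)=1+\omega_2(1-2u)\ge1-\eta$, so $\delta=O(1/\kappa)$.

## 5. Examples

Both examples are analytical. The first is a test matrix of [19], and the second concerns the triangular splittings tested there.

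**Example 5.1** (cf. [19, Example 5.1] with zero shift). Let $A$ be the five-point Laplacian on the unit square with mesh size $h\le\frac14$, scaled so that $D=4I$. Then $\lambda_{\min}=8\sin^2(\pi h/2)$ has a positive eigenvector, and $\kappa\asymp h^{-2}$. On this particular matrix the following statements hold.

(1) If $\Omega\ge D$, $0\le\omega_1\le\frac53$ and $\omega_2\ge0$, every rate is $O(h^2)$. Indeed, $\epsilon_+(u)\ge\bar\epsilon(u)\ge\frac13$, so $\delta\le12u\le3\lambda_{\min}$.

(2) If $\Omega\ge D$ and $\omega_2\ge0$, every rate is $O(h^{3/2})$, whatever $m>0$ and $\omega_1$ are. This is Theorem 4.3.

(3) With $\omega\asymp h^{4/3}$, $2-\omega_1\asymp h^{2/3}$ and $\omega_2=0$, chosen as in Corollary 4.1, the method has a rate of order $h^{4/3}$.

Thus the hypothesis $\Omega\ge D$, used in all the $H_+$-matrix theorems of [19], costs the Jacobi method a power of $h$ on the model problem.

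**Example 5.2.** Write $A=D-L-L^{\mathsf T}$ with $L$ strictly lower triangular. Consider the RTMAOR method, with $M=(D-\beta L)/\alpha$ and $\Omega=\omega D$, for fixed $\alpha,\omega>0$, $\beta\ne0$ and fixed $\omega_1,\omega_2$. For any $\kappa>1$, it admits no estimate (3.2) in which $C_q$ and $\delta$ depend only on the spectral bounds and the parameters. The reason is the growth of triangular truncation, used by Oswald [15] for SOR.

Let $H$ be the $j\times j$ matrix with zero diagonal and entries $1/(i-i')$ for $i\ne i'$. Hilbert's inequality [8] states that $\|H\|\le\pi$. Hence

$$A=\bar\lambda I-\frac{\lambda_{\max}-\lambda_{\min}}{2\pi}\,H\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}$$

is symmetric with spectrum in $[\lambda_{\min},\lambda_{\max}]$. Testing on the constant vector shows that the strictly lower triangular part of $H$ has norm at least $\ln j-1$. So $\|\Omega+M\|\to\infty$ as $j\to\infty$.

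Choose $q$ with $x_*>0$. As in Lemma 3.1, the estimate (3.2) passes to the linearised recursion. Summing that recursion with $e_0=0$ gives $(\Omega+M)e_1=2A\sum_{k\ge1}e_k$. Therefore $\|\Omega+M\|\le2\lambda_{\max}C_q/\delta$, which fails for large $j$.

This loss is only logarithmic in the dimension. It does not rule out an advantage of triangular splittings on problems of a given size.

## 6. Concluding Remarks

For symmetric positive definite problems and positive scalar $M$ and $\Omega$, the RTMS method with constant non-negative relaxation parameters needs order $\kappa^{2/3}$ steps per digit in the worst case, and explicit parameters achieve this. The method is therefore better, by a power of $\kappa$, than its original convergence domain allows. It stays a factor of order $\kappa^{1/6}$ behind Nesterov's method, and (1.2) attributes this gap entirely to the restriction $\omega_2\ge0$.

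We have not optimised the constants, so the gain is proved only for large $\kappa$. The size of the matrix in Theorem 4.4 is not estimated, although for any given parameters a problem of order one or two already yields the bound. It remains open whether diagonal matrices $M$ and $\Omega$ that are not proportional to $\operatorname{diag}(A)$, or triangular splittings on sparse matrices, can improve the exponent $2/3$ while $\omega_2\ge0$.

## References

[1] Z.-Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl. **17**, 917–933 (2010).

[2] M. Bashirizadeh and M. Hajarian, *Two-step two-sweep modulus-based matrix splitting iteration method for linear complementarity problems*, Numer. Math. Theory Methods Appl. **15**, 592–619 (2022).

[3] A. Beck, *First-Order Methods in Optimization*, SIAM (2017).

[4] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press (1992).

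[5] J.-L. Dong and M.-Q. Jiang, *A modified modulus method for symmetric positive-definite linear complementarity problems*, Numer. Linear Algebra Appl. **16**, 129–143 (2009).

[6] K. Fotopoulos, M. Helcig, K. Deck and J. Alsbach, *Non-acceleration of the heavy-ball method in 1D*, arXiv:2610.25104 (2026).

[7] B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291 (2023).

[8] G.H. Hardy, J.E. Littlewood and G. Pólya, *Inequalities*, Cambridge University Press (1952).

[9] *Heavy-ball acceleration beyond quadratics via Verlet energies*, arXiv:2612.10227 (2026).

[10] M. Hernanz, *The optimal rate constant of heavy-ball momentum on smooth strongly convex functions*, arXiv:2611.12310 (2026).

[11] B. Kumar, A.K.S. Sengar and Deepmala, *Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review*, arXiv:2611.23948 (2026).

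[12] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26**, 57–95 (2016).

[13] D.-K. Li, L. Wang and Y.-Y. Liu, *A relaxation accelerated two-sweep modulus-based matrix splitting iteration method for solving linear complementarity problems*, arXiv:2012.00214 (2020).

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer (2004).

[15] P. Oswald, *On the convergence rate of SOR: a worst case estimate*, Computing **52**, 245–255 (1994).

[16] D. Pasechnyuk-Vilensky and M. Takáč, *Two answers on heavy-ball dynamics*, arXiv:2610.09912 (2026).

[17] D. Pasechnyuk-Vilensky and M. Takáč, *Exact (non-)accelerations of heavy-ball discretizations*, arXiv:2611.13584 (2026).

[18] P. Patrinos and A. Bemporad, *Proximal Newton methods for convex composite optimization*, in: Proc. 52nd IEEE Conference on Decision and Control, 2358–2363 (2013).

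[19] X. Peng, M. Wang and W. Li, *A relaxation two-sweep modulus-based matrix splitting iteration method for linear complementarity problems*, East Asian J. Appl. Math. **9**, 102–121 (2019).

[20] W.M.G. van Bokhoven, *Piecewise-linear Modelling and Analysis*, Proefschrift, Eindhoven (1981).

[21] S.-L. Wu and C.-X. Li, *Two-sweep modulus-based matrix splitting iteration methods for linear complementarity problems*, J. Comput. Appl. Math. **302**, 327–339 (2016).

[22] G. Zames and P.L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control **6**, 89–108 (1968).
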